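\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{Change-Point Detection via Piecewise Linear Fitting\\ with Logarithmic Branch-and-Bound Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narula, Dey, and Xie recently gave mixed-integer programming (MIP) formulations of piecewise linear fitting whose segment-assignment polytope is integral, and tested them on stock prices. We ask how many branch-and-bound nodes such formulations need when the data follow a random walk. Consider continuous least-squares fitting of $T$ observations with a fixed number $K$ of segments. We prove that, almost surely, their formulations and both of their benchmarks need $\Omega(T^{(K-1)/2})$ nodes, for all branching rules and cuts that do not involve the fitted values. With positive probability, the two linear formulations among them need $\Omega(T^{K-1})$ nodes, the order of complete enumeration. We then use the nested variables of Narula et al.\ to model continuity through the secant slopes of the fitted values. The new formulation has linear constraints, is smaller than their linear formulation, and is almost surely solved exactly in $O(\log T)$ nodes. For a piecewise linear signal in Gaussian noise, the corresponding bounds are $\Omega(T^{(K-1)/2})$ and $O((\log T)^{K-1})$.
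\end{abstract}

\section{Introduction}

A standard way to locate changes in the trend of a time series is to fit a continuous piecewise linear (PWL) function and read off its breakpoints. Mixed-integer programming (MIP) finds the globally optimal fit by assigning each observation to a segment with binary variables. \citet{ndx} express these assignments through nested binary vectors. They prove that the resulting assignment polytope is integral, and they report shorter running times on daily stock prices. They also caution that polyhedral comparisons do not determine the effort of branch-and-bound.

This paper studies that effort directly. With $T$ observations and $K$ segments there are $\Theta(T^{K-1})$ segmentations. How many nodes does branch-and-bound need on random-walk data, and can the nested variables change the order of this number? We find that tightening the assignment polytope cannot bring it below $T^{(K-1)/2}$, whereas using the same variables to constrain the fitted values brings it down to $\log T$. We make three contributions.
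\begin{itemize}
\item A new formulation, called the Secant formulation, is introduced. It has the same feasible fits as that of \citet{rebennack}. An explicit branching rule solves it with $O(\log T)$ convex quadratic programs on almost every Brownian path, and with $O((\log T)^{K-1})$ for a PWL signal in Gaussian noise.
\item On the same data, all four formulations compared by \citet{ndx} are shown to need $\Omega(T^{(K-1)/2})$ nodes. This remains true with general disjunctions, spatial branching, and the full convex hull of all variables other than the fitted values.
\item For a set of Brownian paths of positive probability, the two linear formulations among these four are shown to need $\Omega(T^{K-1})$ nodes, even to reach a fixed relative gap.
\end{itemize}
Throughout, $K\ge2$ is fixed, the loss is the squared error, and $T\to\infty$. The constants in $O(\cdot)$ and $\Omega(\cdot)$, and the generic constant $C$, may depend on $K$ and on the underlying signal and noise level, but not on $T$.

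\subsection{Literature Review}

Exact methods for continuous PWL fitting go back to \citet{hudson}, who examines the possible positions of the breakpoints among the observations; see also \citet{cromme}. MIP formulations are given by \citet{rebennack}, \citet{kong}, and \citet{goldberg}. They are compared computationally by \citet{warwicker} and by \citet{ndx}, which is the work closest to ours. \citet{mohr} design and test a tailored branch-and-bound method for a discrete variant of free-knot spline fitting. Outside MIP, \citet{fearnhead} use dynamic programming when breakpoints are restricted to observation times, and \citet{nd} give polynomial algorithms for one breakpoint shared by many series. We know of no earlier bound on tree size for the MIP formulations above, apart from the enumeration bound $O(T^{K-1})$.

The mechanism behind our results is the \emph{cluster problem} of continuous global optimization \citep{du,wechsung}. Near a nondegenerate minimum, a bound whose error is linear in the box width leaves many boxes unpruned, while a bound with quadratic error leaves a bounded number at each scale. We show that the existing formulations have linear error, and that a fixed system of $O(KT)$ linear constraints achieves quadratic error. We also prove, instead of assuming it, that the required nondegeneracy holds uniformly in $T$.

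Within integer programming, \citet{ddm-random} bound tree sizes for random packing problems, and \citet{yildiz} study the branching behavior of incremental binary variables. Our lower bounds use the familiar device of exhibiting many points, no two of which can share a leaf because of their midpoint; see \citet{kaibel} and \citet{ddm-lower} for arguments of this type.

Section~\ref{sec:form} presents the formulations, and Section~\ref{sec:trees} compares their trees under a regularity condition. Section~\ref{sec:models} verifies this condition for two data models. Section~\ref{sec:results} collects the results, and Section~\ref{sec:concl} concludes. Two analytic lemmas are proved in the appendix.

\section{Formulations for Continuous Piecewise Linear Fitting}
\label{sec:form}

Let $\{(x_t,y_t)\}_{t=1}^T$ be given, with $x_1<\dots<x_T$ in $[0,1]$. Let $\F_K$ be the set of continuous functions on $[0,1]$ with at most $K$ affine pieces. Define
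\[
F_T(\hat y)=\frac1T\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad \OPT_T=\inf_{f\in\F_K}F_T(f),
\]
where $F_T(f)$ is the loss of the vector $(f(x_t))_t$. Segment $j$ carries the line $p_j(x)=m_jx+c_j$. We write $\theta=(m_j,c_j)_{j=1}^K\in\R^{2K}$ and $D_j=p_{j+1}-p_j$. Every formulation minimizes $F_T(\hat y)$ and imposes the bounds $m_j\in[L^m,U^m]$ and $c_j\in[L^c,U^c]$.

\subsection{Existing MIP Formulations}

We follow the names and labels of \citet{ndx}. The binary variable $\delta_{j,t}$ indicates that observation $t$ belongs to segment $j$, and $\sum_j\delta_{j,t}=1$. In all four existing formulations, $\hat y$ appears in only one block of constraints.

\medskip\noindent\textbf{(A2)} Value assignment constraints:
\[
|p_j(x_t)-\hat y_t|\le M_{1,t}(1-\delta_{j,t}),\qquad \forall j,t.
\]

The \emph{Basic} formulation \citep{goldberg} has ordered breakpoint variables $r_j$. It forces $r_{j-1}\le x_t\le r_j$ when $\delta_{j,t}=1$, and it imposes the bilinear equations $D_j(r_j)=0$.

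The \emph{Alternative} formulation \citep{rebennack} has a block (B1), whose integer solutions are the assignments in which the segment index increases by $0$ or $1$ at each step. It models continuity with variables $\gamma_j\in\{0,1\}$ and $\delta^\pm_{j,t}\in[0,1]$.

\medskip\noindent\textbf{(B2)} Alternative continuity constraints: for all $j<K$ and $t<T$,
\begin{align*}
\pm D_j(x_t)&\ge-M_{4,t}(1-\delta^\pm_{j,t}), & \pm D_j(x_{t+1})&\le M_{4,t+1}(1-\delta^\pm_{j,t}),\\
\delta^+_{j,t}&\ge\delta_{j,t}+\delta_{j+1,t+1}+\gamma_j-2, & \delta^-_{j,t}&\ge\delta_{j,t}+\delta_{j+1,t+1}-\gamma_j-1.
\end{align*}
Here $M_{4,t}=x_t(U^m-L^m)+U^c-L^c$, which is an upper bound on $|D_j(x_t)|$.

The \emph{Extended Basic} and \emph{Extended Alternative} formulations replace the assignment constraints by the following block, in binary variables $X_{j,t}$, with $X_{0,t}=0$ and $X_{K,t}=1$.

\medskip\noindent\textbf{(C1)} Extended segment-assignment constraints:
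\[
\delta_{j,t}=X_{j,t}-X_{j-1,t},\qquad X_{j,t}\ge X_{j,t+1},\qquad X_{j+1,t}\ge X_{j,t}.
\]

The \emph{default constants} are those of \citet{ndx}. The bounds $L^m$ and $U^m$ are the extreme slopes between two observations. The bounds $L^c$ and $U^c$ are the extreme values of $y_t-mx_t$ over all $t$ and $m\in\{L^m,U^m\}$. Finally, $M_{1,t}=x_t\max\{|L^m|,|U^m|\}+\max\{|L^c|,|U^c|\}$.

\begin{remark}[Feasible Fits]\label{rem:fits}
In all four formulations, a feasible $\hat y$ is the vector of values of some $f\in\F_K$. Indeed, the lines of adjacent occupied segments meet between the two observations at which the segment changes. If a segment is skipped there, join the two fitted points by a line, which takes the place of the skipped piece. Hence each optimal value is at least $\OPT_T$.
\end{remark}

\subsection{Proposed Secant Formulation}

Block (A2) says almost nothing about $\hat y_t$ until the segment of $t$ is known. Suppose, however, that $t$ and $t+1$ are only known to lie in segments $j$ or $j+1$. Then the slope between their fitted values must already lie between $m_j$ and $m_{j+1}$. To express this, define the linear expressions
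\[
s_t=\frac{\hat y_{t+1}-\hat y_t}{x_{t+1}-x_t},\qquad v_{j,t}=1-X_{j+1,t+1}+X_{j-1,t}.
\]
At an integer solution of (C1), $v_{j,t}=0$ if both $t$ and $t+1$ lie in segments $j$ or $j+1$, and $v_{j,t}\ge1$ otherwise. The \emph{Secant formulation} consists of the parameter bounds, (A2), (C1), and the following two blocks, where $\gamma_j\in\{0,1\}$ and $M^S=U^m-L^m$.

\medskip\noindent\textbf{(S1)} No-skipping constraints: for all $j\le K-2$ and $t<T$,
\[
X_{j+1,t+1}\ge X_{j,t}.
\]

\noindent\textbf{(S2)} Secant constraints: for all $j<K$ and $t<T$,
\begin{align*}
m_{j+1}-M^S(v_{j,t}+1-\gamma_j)&\le s_t\le m_j+M^S(v_{j,t}+1-\gamma_j),\\
m_j-M^S(v_{j,t}+\gamma_j)&\le s_t\le m_{j+1}+M^S(v_{j,t}+\gamma_j).
\end{align*}

This formulation has the same binary variables as the Extended Alternative formulation. It does not need the variables $\delta^\pm$, and it replaces the $6(K-1)(T-1)$ rows of (B2) by fewer than $5(K-1)(T-1)$ rows.

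\begin{proposition}[Equivalence of Secant and Alternative]\label{prop:equiv}
For every data set, the feasible regions of the Secant and Alternative formulations have the same projection onto $(\delta,m,c,\hat y)$.
\end{proposition}

\begin{proof}
Blocks (C1) and (S1) allow the same integer assignments as (B1). If $t$ and $t+1$ both lie in segment $j$, then (A2) gives $s_t=m_j$. If $t$ lies in segment $j$ and $t+1$ in segment $j+1$, then (A2) gives
\begin{equation}\label{eq:secant}
s_t-m_{j+1}=\frac{D_j(x_t)}{x_{t+1}-x_t},\qquad s_t-m_j=\frac{D_j(x_{t+1})}{x_{t+1}-x_t}.
\end{equation}
In this case $m_{j+1}\le s_t\le m_j$ is equivalent to $D_j(x_t)\ge0\ge D_j(x_{t+1})$, and likewise with all inequalities reversed.

Given a solution of the Secant formulation, keep $\gamma$ and choose $\delta^\pm$ as small as possible. The activated rows of (B2) hold by \eqref{eq:secant}, and the others hold by the choice of $M_{4,t}$.

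Given a solution of the Alternative formulation, \eqref{eq:secant} shows that every $s_t$ lies between the slopes of the segments containing $t$ and $t+1$. In particular, $s_t\in[L^m,U^m]$. Reset $\gamma_j=1$ if $m_{j+1}\le m_j$, and $\gamma_j=0$ otherwise. The rows of (S2) in which the multiplier of $M^S$ is zero then hold. The other rows hold by the choice of $M^S$.
\end{proof}

\subsection{Branching Rule}

Let $\tau_j=\sum_tX_{j,t}$. At an integer solution, $X_{j,t}=1$ exactly when $t\le\tau_j$. A \emph{node} fixes $\gamma$ and gives each $\tau_j$ a \emph{window} $\{a_j,\dots,b_j\}$, meaning that $X_{j,t}=1$ for $t\le a_j$ and $X_{j,t}=0$ for $t>b_j$. We set $b_0=0$ and $a_K=T$. Branching on the single variable $X_{j,t}$ with $t=\lfloor(a_j+b_j)/2\rfloor+1$ bisects window $j$. The \emph{value} of a node is the optimum of its continuous relaxation, or $+\infty$ if that relaxation is infeasible.

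\paragraph{Bisection algorithm.}
\begin{enumerate}[itemsep=0pt]
\item For each $\gamma\in\{0,1\}^{K-1}$, create a node of level $0$ with all windows equal to $\{0,\dots,T\}$.
\item Select a leaf of least value. If all its windows are singletons, return its optimal solution.
\item Otherwise, bisect each of its windows that is not a singleton. This creates at most $2^{K-1}$ nodes of the next level. Return to Step 2.
\end{enumerate}
The leaves always cover the feasible region. Therefore the value of a selected node never exceeds the optimal value, and the returned solution is optimal.

\section{Comparison of Branch-and-Bound Trees}
\label{sec:trees}

From now on,
\begin{equation}\label{eq:data}
x_t=t/T,\qquad y_t=Y(x_t)+\sigma\varepsilon_t,
\end{equation}
where $Y$ is continuous on $[0,1]$, $\sigma\ge0$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent standard normal variables. The formulations and their default constants are invariant under rescaling either axis, so \eqref{eq:data} also covers $x_t=t$. We put
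\[
\omega=1/T\quad\text{if }\sigma=0,\qquad \omega=(\log T)/T\quad\text{if }\sigma>0.
\]

Almost surely, for all large $T$, every set $I$ of consecutive indices in $\{1,\dots,T\}$ satisfies the following.
\begin{enumerate}[label=(N\arabic*),itemsep=0pt,leftmargin=3em]
\item $\bigl|\sum_I\varepsilon_t\bigr|\le C\sqrt{|I|\log T}$.
\item $\bigl|\sum_I(\varepsilon_t^2-1)\bigr|\le C(\sqrt{|I|\log T}+\log T)$, and hence $\sum_I|\varepsilon_t|\le C(|I|+\log T)$.
\item If $|I|\ge T^{1/3}$, then $\varepsilon_t\ge1$ for at least $|I|/10$ indices of $I$, and $\varepsilon_t\le-1$ for at least $|I|/10$.
\end{enumerate}
These follow from the Gaussian, chi-squared, and Hoeffding tail bounds, a union bound over at most $T^2$ sets, and the Borel--Cantelli lemma. We fix a noise sequence with these properties. The rest of this section is deterministic.

\subsection{Regular Signals}

For an interval $I$, write
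\[
F_T(f;I)=\frac1T\sum_{x_t\in I}(y_t-f(x_t))^2,\qquad F_\infty(f;I)=\int_I\bigl((Y-f)^2+\sigma^2\bigr)\,dx.
\]
Let $F_\infty(f)=F_\infty(f;[0,1])$, and let $\OPT_\infty$ be its infimum over $\F_K$. A minimizer is called a \emph{best fit}. For fixed $I$ and a line $p$, the quantity $F_T(p;I)$ is a quadratic polynomial in the slope and intercept of $p$. Its coefficients converge to those of $F_\infty(p;I)$. This follows from (N1) and (N2), after approximating $Y(x)$ and $x$ uniformly by step functions. In particular, $\limsup_T\OPT_T\le\OPT_\infty$.

\begin{lemma}[Localization]\label{lem:loc}
Suppose $Y\notin\F_{K-1}$. Let $T_n\to\infty$, where $T_n=\infty$ is allowed, and let $0\le h_n\to0$. For each $n$, take lines $p^n_1,\dots,p^n_K$ and points $0=r^n_0\le\dots\le r^n_K=1$, and put $I^n_j=(r^n_{j-1}+h_n,\,r^n_j-h_n)$. Assume that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\limsup_n\sum_jF_{T_n}(p^n_j;I^n_j)\le\OPT_\infty$;
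\item if $I^n_j$ and $I^n_{j+1}$ are nonempty, then $p^n_j$ and $p^n_{j+1}$ agree at a point within $h_n$ of $r^n_j$.
\end{enumerate}
Then, along a subsequence, the lines and points converge to the lines and breakpoints of a best fit. This fit has $K$ pieces of positive length, and its consecutive slopes are distinct.
\end{lemma}

The proof is in Appendix~\ref{app:loc}. Taking $T_n=\infty$ and $h_n=0$ shows that best fits exist, that each has the stated form, and that their parameter vectors form a compact set.

Let $f^*$ be a best fit, with parameters $\theta^*$ and breakpoints $0=\rho_0<\dots<\rho_K=1$. For $\theta$ near $\theta^*$, the function $D_j$ has a unique zero $r_j(\theta)$, which depends smoothly on $\theta$. These zeros are the breakpoints of a function $f_\theta\in\F_K$, and we write $F_T(\theta)=F_T(f_\theta)$. Define
\[
\alpha_j=m^*_{j+1}-m^*_j\ne0,\qquad e_j=Y(\rho_j)-f^*(\rho_j).
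\]
Viewing $u\in\R^{2K}$ as a list of lines $u_1,\dots,u_K$, define the quadratic form
\begin{equation}\label{eq:Q}
Q(u)=\sum_{j=1}^K\int_{\rho_{j-1}}^{\rho_j}u_j(x)^2\,dx-\sum_{j=1}^{K-1}\frac{e_j}{\alpha_j}\bigl(u_{j+1}(\rho_j)-u_j(\rho_j)\bigr)^2 .
\end{equation}

\begin{definition}[Regular Signal]
The pair $(Y,\sigma)$ is \emph{regular} if $Y\notin\F_{K-1}$ and, at every best fit, $Q$ is positive definite and $\sigma+|e_j|>0$ for all $j$.
\end{definition}

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Suppose $Y\notin\F_{K-1}$.
\begin{enumerate}[label=(\alph*)]
\item At every best fit, $Q$ is positive semidefinite, and the $j$th line is the least-squares line of $Y$ on $[\rho_{j-1},\rho_j]$.
\item If $(Y,\sigma)$ is regular, then there are finitely many best fits. Each $\theta^*$ is the center of a closed ball $B$ with the following properties. Minimizers $\theta_T$ of $F_T$ on $B$ converge to $\theta^*$, and there is $\lambda>0$ such that, for large $T$ and all $\theta\in B$,
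\begin{equation}\label{eq:growth}
\lambda|\theta-\theta_T|^2-C\omega^2\le F_T(\theta)-F_T(\theta_T)\le C|\theta-\theta_T|^2+C\omega^2 .
\end{equation}
For large $T$, $\OPT_T$ is the least of the finitely many values $F_T(\theta_T)$. Moreover, $\OPT_T\to\OPT_\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:growth}. We do not need the big-$M$ constants to be loose. We only need them not to cut off a neighborhood of the best fits.

\begin{definition}[Admissible Constants]
The bounds and the constants $M_{1,t}$ are \emph{admissible} if there is $\eta>0$ such that, for large $T$, every $\theta$ within $\eta$ of a best fit satisfies the bounds and has $|p_j(x_t)-f_\theta(x_t)|\le M_{1,t}-\eta$ for all $j,t$.
\end{definition}

With admissible constants and large $T$, each $\theta$ close enough to a best fit gives a feasible solution of all five formulations. Take $\hat y_t=f_\theta(x_t)$, assign $t$ to segment $j$ when $r_{j-1}(\theta)<x_t\le r_j(\theta)$, and let $\gamma$ record the directions of the slope changes. We call this the \emph{canonical solution} of $\theta$. By Remark~\ref{rem:fits}, Proposition~\ref{prop:equiv}, and Lemma~\ref{lem:growth}, all five formulations have optimal value $\OPT_T$ when the signal is regular and $T$ is large.

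\subsection{Logarithmic Trees for the Secant Formulation}

The next lemma is the reason for block (S2). A window of width $h$ contains a fraction $h$ of the observations, and each of their relaxed fitted values is within $O(h)$ of a true PWL function. The relaxation error is therefore of order $h^2$.

\begin{lemma}[Accuracy Inside a Window]\label{lem:window}
Consider any feasible point of the relaxation at a node. Then $\hat y_t=p_j(x_t)$ whenever $b_{j-1}<t\le a_j$. If $b_{j-1}<a_j$ and $b_j<a_{j+1}$, then $p_j$ and $p_{j+1}$ agree at some $r\in[x_{a_j},x_{b_j+1}]$. Moreover, the function $f$ that equals $p_j$ to the left of $r$ and $p_{j+1}$ to its right satisfies
\[
|\hat y_t-f(x_t)|\le|m_{j+1}-m_j|\,(x_{b_j}-x_{a_j}),\qquad a_j<t\le b_j.
\]
\end{lemma}

\begin{proof}
If $b_{j-1}<t\le a_j$, then $X_{j,t}=1$ and $X_{j-1,t}=0$, so (A2) gives the first claim. Write $a=a_j$ and $b=b_j$. Under the two stated inequalities, $\hat y_a=p_j(x_a)$ and $\hat y_{b+1}=p_{j+1}(x_{b+1})$.

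For $a\le t\le b$ we have $t>b_{j-1}$ and $t+1\le a_{j+1}$, so $v_{j,t}=0$. Since $\gamma_j$ is fixed, (S2) places $s_t$ between $m_j$ and $m_{j+1}$. The same is then true of the average slope $(\hat y_{b+1}-\hat y_a)/(x_{b+1}-x_a)$. The computation in \eqref{eq:secant} gives $D_j(x_a)D_j(x_{b+1})\le0$, so $r$ exists.

Finally, $f$ and the linear interpolant of $\hat y$ agree at $x_a$. On $[x_a,x_b]$ both have slopes between $m_j$ and $m_{j+1}$, which gives the bound.
\end{proof}

\begin{proposition}[Tree Size of the Secant Formulation]\label{prop:upper}
Let $(Y,\sigma)$ be regular and let the constants be admissible. Then the bisection algorithm creates $O(\log T)$ nodes if $\sigma=0$, and $O((\log T)^{K-1})$ nodes if $\sigma>0$.
\end{proposition}

\begin{proof}
Call a node \emph{open} if its value is at most $\OPT_T$. For large $T$ only open nodes are selected, so it suffices to count them. Fix a level $k\le\lceil\log_2(T+1)\rceil$ and let $h=2^{-k}$. The possible windows of this level partition $\{0,\dots,T\}$. Each has $b_j-a_j\le hT$ and contains at least $hT/2$ integers.

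\emph{Step 1: Open nodes lie near best fits.} We claim that there is a $k_0$ such that, for $k\ge k_0$ and large $T$, every open node has $b_{j-1}<a_j$ for all $j$, and its optimal $\theta$ lies in one of the balls of Lemma~\ref{lem:growth}. If not, there are counterexamples with $k_n\to\infty$ and $T_n\to\infty$. Take their optimal relaxed solutions, and set
\[
r^n_j=\frac1{T_n}\sum_tX_{j,t}\in\Bigl[\frac{a_j}{T_n},\frac{b_j}{T_n}\Bigr],\qquad h_n=2^{-k_n}+\frac1{T_n}.
\]
The points $r^n_j$ are ordered by (C1), and $I^n_j\subseteq(b_{j-1}/T_n,\,a_j/T_n)$. Thus Lemma~\ref{lem:window} and $\limsup\OPT_T\le\OPT_\infty$ give both hypotheses of Lemma~\ref{lem:loc}. Along a subsequence, $\theta$ converges to a best fit and every $I^n_j$ is eventually nonempty. This is a contradiction.

\emph{Step 2: The relaxation error is of second order.} Let $(\theta,\hat y)$ be optimal at an open node of level $k\ge k_0$. By Lemma~\ref{lem:window}, $r_j(\theta)\in[x_{a_j},x_{b_j+1}]$ for all $j$. Also, $\hat y_t=f_\theta(x_t)$ except on the ranges $a_j<t\le b_j$, where $|\hat y_t-f_\theta(x_t)|\le Ch$. Using (N2), we obtain
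\begin{align}
F_T(\theta)-F_T(\hat y)&\le\frac2T\sum_t|y_t-f_\theta(x_t)|\,|\hat y_t-f_\theta(x_t)|\notag\\
&\le\frac{Ch}T\sum_j\sum_{a_j<t\le b_j}(1+\sigma|\varepsilon_t|)\le Ch(h+\omega).\label{eq:second}
\end{align}

\emph{Step 3: Counting.} Let $\theta_T$ be the minimizer in the ball containing $\theta$. Since $F_T(\hat y)\le\OPT_T\le F_T(\theta_T)$, inequalities \eqref{eq:growth} and \eqref{eq:second} give $|\theta-\theta_T|\le C(h+\omega)$. Hence $[x_{a_j},x_{b_j+1}]$ contains a point within $C(h+\omega)$ of $r_j(\theta_T)$. This leaves $O(1+\omega/h)$ choices for each window. The numbers of balls and of vectors $\gamma$ are bounded, and so is the number of nodes of level less than $k_0$. The total number of open nodes is therefore
\[
O\Bigl(\sum_{k\le\lceil\log_2(T+1)\rceil}(1+2^k\omega)^{K-1}\Bigr)=O\bigl(\log T+(T\omega)^{K-1}\bigr).\qedhere
\]
\end{proof}

\subsection{Polynomial Lower Bound for the Existing Formulations}

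Fix one of the four existing formulations, and let $z$ denote all its variables other than $\hat y$.

\begin{definition}[$\hat y$-Free Certificate]
A \emph{$\hat y$-free certificate} of size $N$ is a family of convex sets $Z_1,\dots,Z_N$ in $z$-space with two properties. First, their union contains the $z$-part of every feasible solution. Second, $F_T(\hat y)\ge\OPT_T$ whenever $z$ lies in some $Z_i$ and $(z,\hat y)$ satisfies (A2).
\end{definition}

Consider a branch-and-cut tree that proves optimality using convex relaxations, and whose disjunctions and valid cuts involve only $z$. Its leaves form such a certificate: let $Z_i$ be defined by all constraints of leaf $i$ other than (A2). This covers variable branching, general disjunctions, spatial branching on the bilinear equations, and every tightening of the assignment polytope.

\begin{proposition}[Tree Size of the Existing Formulations]\label{prop:lower}
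Let $(Y,\sigma)$ be regular and let the constants be admissible. Then every $\hat y$-free certificate for the Basic, Alternative, Extended Basic, or Extended Alternative formulation has size $\Omega(T^{(K-1)/2})$.
\end{proposition}

\begin{proof}
Let $T$ be large, and choose a best fit $f^*$ whose $\theta_T$ attains $\OPT_T$. There are finitely many best fits, so we can fix $\kappa\in(0,\eta/4]$ with $2\kappa\le\sigma+|e_j|$ for all of them and all $j$. Let $\beta>0$ be a small constant.

Among the indices $t$ with $|x_t-r_j(\theta_T)|\le\beta/\sqrt T$, let $G_j$ consist of those with $\varepsilon_t\ge1$ if $e_j\ge0$, and of those with $\varepsilon_t\le-1$ if $e_j<0$. By (N3), $|G_j|\ge\beta\sqrt T/10$. For $\tau\in G_1\times\dots\times G_{K-1}$, let $\theta^\tau$ have the slopes and first intercept of $\theta_T$, and breakpoints $x_{\tau_1},\dots,x_{\tau_{K-1}}$. Then $|\theta^\tau-\theta_T|\le C\beta/\sqrt T$, with $C$ independent of $\beta$. Since $\omega^2=o(1/T)$, \eqref{eq:growth} lets us choose $\beta$ so that, for large $T$,
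\begin{equation}\label{eq:near}
F_T(\theta^\tau)\le\OPT_T+\frac{\kappa^2}{2T}\qquad\text{for all }\tau.
\end{equation}
It suffices to show that no $Z_i$ contains the $z$-parts of the canonical solutions of two vectors $\tau\ne\tau'$.

Suppose that one does, and let $(\bar z,\bar y)$ be the midpoint of the two solutions. Then $\bar z\in Z_i$, the midpoint satisfies (A2), and by convexity $F_T(\bar y)$ obeys the bound in \eqref{eq:near}. We may assume that $\tau_j<\tau'_j$ for some $j$. Put $t=\tau'_j$. This observation lies in segment $j$ under $\tau'$ and in segment $j+1$ under $\tau$, so $\bar\delta_{j,t}=\bar\delta_{j+1,t}=1/2$. Uniformly in $\tau$ and $\tau'$, the numbers $\bar y_t$, $\bar p_j(x_t)$, and $\bar p_{j+1}(x_t)$ all equal $f^*(\rho_j)+o(1)$. Since $t\in G_j$,
\[
|y_t-\bar y_t|\ge|e_j|+\sigma-o(1)\ge\kappa .
\]

Now move $\bar y_t$ a distance $\kappa$ toward $y_t$. For segments $j$ and $j+1$, the left side of (A2) becomes at most $\kappa+o(1)\le\eta/2\le M_{1,t}/2$. For every other segment it becomes at most $M_{1,t}-\eta+\kappa\le M_{1,t}$. Thus (A2) still holds. The loss falls by at least $\kappa^2/T$, so it is now less than $\OPT_T$. This contradicts the definition of a certificate.
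\end{proof}

\begin{remark}[The Exponent Is Sharp]\label{rem:sharp}
If $\sigma=0$, then the Alternative formulation has a $\hat y$-free certificate of size $O(T^{(K-1)/2})$. Run the bisection algorithm without (S2), with $X_{j,t}=\sum_{i\le j}\delta_{i,t}$. Whenever $b_{j-1}<a_j$ and $b_j<a_{j+1}$, add the locally valid cuts $D_j(x_{a_j})\ge0\ge D_j(x_{b_j+1})$ if $\gamma_j=1$, and their reverses if $\gamma_j=0$. These cuts enforce continuity when the windows are singletons. They also give every conclusion of Lemma~\ref{lem:window} except the last, so Step 1 of Proposition~\ref{prop:upper} is unchanged. Discarding the observations inside the windows gives the bound $Ch$ in place of \eqref{eq:second}. Step 3 then gives $|\theta-\theta_T|\le C\sqrt h$, and hence $O(h^{-(K-1)/2})$ open nodes on each level. The sum over all levels is $O(T^{(K-1)/2})$.
\end{remark}

\section{Data Models}
\label{sec:models}

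We now verify regularity and admissibility for two models, using the default constants. Since $x_T=1$, these constants satisfy
\begin{equation}\label{eq:const}
U^c\ge y_T-L^m,\qquad L^c\le y_T-U^m,\qquad M_{1,t}\ge|U^c|,\qquad M_{4,t}\ge U^c-L^c .
\end{equation}
Suppose that $U^m$, $-L^m$, $U^m-y_T$, and $y_T-L^m$ all tend to $+\infty$. Then the bounds and the constants in \eqref{eq:const} diverge, uniformly in $t$, and so they are admissible for any regular signal.

\subsection{Data Model: Changes in Slope with Gaussian Noise}

Let $Y\in\F_K\setminus\F_{K-1}$ and $\sigma>0$. The only best fit is $Y$ itself, so all $e_j$ vanish and $Q$ is positive definite. Hence $(Y,\sigma)$ is regular. Almost surely, the differences $\varepsilon_{t+1}-\varepsilon_t$ take both signs, so $U^m$ and $-L^m$ are $\Omega(T)$. Since $y_T=O(\sqrt{\log T})$ by (N1), the default constants are admissible.

\subsection{Data Model: Random Walks}

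Let $\sigma=0$ and $Y=g+W$, where $g$ is any continuous trend and $W$ is a standard Brownian motion. For $g=0$, the data form a Gaussian random walk, up to scale.

\begin{proposition}[Regularity of Brownian Paths]\label{prop:bm}
Almost surely, $(g+W,0)$ is regular and the default constants diverge. In particular, they are admissible.
\end{proposition}

\begin{proof}
Almost surely $Y$ has unbounded variation. Otherwise the difference of two independent copies of $Y$, which is a scaled Brownian motion, would have bounded variation with positive probability. In particular, $Y\notin\F_{K-1}$. The secant slopes of $Y$ are unbounded in both directions, since otherwise $Y$ minus a linear function would be monotone. By continuity, $U^m\to\infty$ and $L^m\to-\infty$. As $y_T=Y(1)$ is fixed, the constants diverge.

For regularity we adapt the argument of Bulinskaya's lemma; see \citet{azais}. Let $\mathcal R=\{r:0<r_1<\dots<r_{K-1}<1\}$, with $r_0=0$ and $r_K=1$. For $r\in\mathcal R$, let $p_j$ be the least-squares line of $Y$ on $[r_{j-1},r_j]$, and put
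\[
J_j(r)=D_j(r_j),\qquad \alpha_j(r)=m_{j+1}-m_j,\qquad e_j(r)=Y(r_j)-p_j(r_j).
\]
The vector $\xi(r)=(J,\alpha,e)(r)\in\R^{3(K-1)}$ is Gaussian. It is continuous in $r$, as are its mean and covariance. A continuous function vanishing at $0$ can have any prescribed values at the points $r_j$, together with any prescribed least-squares lines on the $K$ intervals. Since $W$ has full support among such functions, $\xi(r)$ is nondegenerate.

Let $Q_{r,\alpha,e}$ be the form \eqref{eq:Q} with $\rho=r$, and define
\[
P(r,\alpha,e)=\det Q_{r,\alpha,e}\cdot\prod_j\alpha_je_j .
\]
Each ratio $e_j/\alpha_j$ multiplies a form of rank one, so the determinant is affine in that ratio. Hence $P$ is a polynomial in $(\alpha,e)$ with coefficients continuous in $r$. It is not the zero polynomial, because the determinant is positive at $e=0$. By Lemma~\ref{lem:growth}(a), if $Y$ is not regular, then some $\rho\in\mathcal R$ satisfies
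\begin{equation}\label{eq:bad}
J(\rho)=0,\qquad P(\rho,\alpha(\rho),e(\rho))=0 .
\end{equation}

Fix $H>0$ and an open ball $\mathcal R_0$ whose closure lies in $\mathcal R$. Let $E$ be the event that $\|Y\|_\infty\le H$ and \eqref{eq:bad} holds for some $\rho\in\mathcal R_0$. By a countable union, it suffices to prove that $\Pr(E)=0$.

The lines $p_j$ are smooth functions of $r$ and of the integrals of $Y$ and $xY$ over the $K$ intervals. Hence, when $\|Y\|_\infty\le H$, the map $J$ is Lipschitz on $\mathcal R_0$ with a deterministic constant $C_0$. For $\zeta>0$ and $h>0$, let
\[
A_h=\{r\in\mathcal R_0:\ |J(r)|\le C_0h,\ |P(r,\alpha(r),e(r))|\le\zeta\}.
\]
On $E$, the set $A_h$ contains the ball of radius $h$ about $\rho$ for all small $h$. Uniformly over $\mathcal R_0$, the density of $\xi(r)$ is at most $C\exp(-|\xi|^2/C)$. Fatou's lemma and Fubini's theorem give
\[
\Pr(E)\le C\liminf_{h\to0}\frac{\mathbb E\,\mathrm{vol}(A_h)}{h^{K-1}}
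\le C\int_{\mathcal R_0}\int\mathbf 1\{|P(r,\alpha,e)|\le\zeta\}\exp\Bigl(-\frac{|\alpha|^2+|e|^2}{C}\Bigr)\,d\alpha\,de\,dr,
\]
with $C$ independent of $\zeta$. The zero set of a nonzero polynomial has measure zero. By dominated convergence, the right side tends to $0$ as $\zeta\to0$.
\end{proof}

Block (B2) has a further weakness: it enforces continuity at a breakpoint only once the position of that breakpoint is known. On some paths this forces complete enumeration.

\begin{proposition}[Enumeration in the Alternative Formulations]\label{prop:enum}
Let $Y=g+W$ and $\sigma=0$, and use the default constants. With positive probability there is $\nu>0$ with the following property. Consider any tree for the Alternative or Extended Alternative formulation whose disjunctions and cuts involve only binary variables. If all its leaves have value at least $(1-\nu)\OPT_T$, then it has $\Omega(T^{K-1})$ leaves.
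\end{proposition}

\begin{proof}
Let $\|\cdot\|$ be the $L^2[0,1]$ norm. We first construct a signal for which a jump at any single breakpoint beats every continuous fit. Fix $f_0\in\F_K\setminus\F_{K-1}$ with breakpoints $\rho_j=j/K$ and $f_0(0)=g(0)$. Let $\varphi$ be a continuous odd function, supported on $[-1,1]$, with $\int_0^1\varphi=1$. For $A>0$ and small $w>0$, put
\[
\psi(x)=A\sum_{j=1}^{K-1}\varphi\Bigl(\frac{x-\rho_j}w\Bigr),\qquad Y_0=f_0+\psi,\qquad f_j=f_0+Aw\,\mathbf 1_{(\rho_j,1]} .
\]
Since $\int_{\rho_j}^1\psi=Aw$, we have $\|Y_0-f_j\|^2\le\|\psi\|^2-A^2w^2$.

Now let $f\in\F_K$ satisfy $\|Y_0-f\|\le\|\psi\|$. Then $\|f-f_0\|\le2\|\psi\|$, which tends to $0$ with $w$ for fixed $A$. By Lemma~\ref{lem:loc}, applied to the signal $f_0$, the slopes of $f$ converge to those of $f_0$. So, for small $w$, the function $f-f_0$ is Lipschitz with a constant independent of $A$. Because $\int\varphi=0$,
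\[
\|Y_0-f\|^2\ge\|\psi\|^2-2\int\psi\,(f-f_0)\ge\|\psi\|^2-C_1Aw^2,
\]
with $C_1$ independent of $A$. Fix $A>C_1$, and then fix a small $w$. The inequalities
\begin{equation}\label{eq:open}
\|Y-f_j\|^2<\inf_{f\in\F_K}\|Y-f\|^2,\qquad j=1,\dots,K-1,
\end{equation}
hold at $Y=Y_0$. Both sides are continuous in $Y$ for the supremum norm, so \eqref{eq:open} holds for $g+W$ with positive probability. Fix such a path that also satisfies Proposition~\ref{prop:bm}. Choose $\nu>0$ with $\|Y-f_j\|^2\le(1-3\nu)\OPT_\infty$ for all $j$.

For a small $\beta>0$, consider the $\Omega(T^{K-1})$ integer vectors $\tau$ with $|x_{\tau_j}-\rho_j|\le\beta$ for all $j$. Let $f^\tau$ have the slopes and first intercept of $f_0$, and breakpoints $x_{\tau_j}$. Since the constants diverge, each $f^\tau$ gives a feasible solution for large $T$. All these solutions have the same $\gamma$.

Suppose that two of them lie in one leaf, and that $\tau_j\ne\tau'_j$. Then the midpoint of their binary variables satisfies the branching constraints and cuts of that leaf. Complete this midpoint as follows. Take the lines of $f^\tau$ and raise lines $j+1,\dots,K$ by $Aw$. Set $\hat y_t=f^\tau(x_t)+Aw\,\mathbf 1\{t>\tau_j\}$, and choose $\delta^\pm$ as small as possible.

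A row of (A2) with $\delta_{i,t}=1$ holds, because $\tau$ then assigns $t$ to segment $i$. We have $\delta^\pm_{i,t}=1$ only if $\tau_i=\tau'_i=t$. In that case $i\ne j$, so lines $i$ and $i+1$ still cross at $x_t$ in the direction given by $\gamma_i$, and the activated rows of (B2) hold. In every other big-$M$ row the multiplier of $M$ is at least $1/2$, so the row holds for large $T$.

Thus this point is feasible for the relaxation at the leaf. Its loss is $\|Y-f_j\|^2+O(\beta)+o(1)$. Since $\OPT_T\to\OPT_\infty$, this is less than $(1-\nu)\OPT_T$ for small $\beta$ and large $T$, a contradiction. Hence each leaf contains at most one of the solutions $f^\tau$.
\end{proof}

\section{Results}
\label{sec:results}

Combining Propositions~\ref{prop:upper} and~\ref{prop:lower} with Section~\ref{sec:models} gives the main result.

\begin{corollary}[Tree Sizes on Random Data]
For every fixed $K\ge2$, with the default constants, the bounds in Table~\ref{tab:main} hold as $T\to\infty$.
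\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Nodes needed to prove optimality. The upper bounds are attained by the bisection algorithm. The almost sure lower bounds hold for every $\hat y$-free certificate. The bound $\Omega(T^{K-1})$ holds for all disjunctions and cuts in the binary variables.}
\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{\textbf{Random walk}}&\textbf{PWL signal in noise}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-4}
\textbf{Formulation}&almost surely&positive probability&almost surely\\
\midrule
(Extended) Basic&$\Omega(T^{(K-1)/2})$&&$\Omega(T^{(K-1)/2})$\\
(Extended) Alternative&$\Omega(T^{(K-1)/2})$&$\Omega(T^{K-1})$&$\Omega(T^{(K-1)/2})$\\
Secant&$O(\log T)$&&$O((\log T)^{K-1})$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds are compatible with the speedups measured by \citet{ndx}, but they limit how far that approach can go. By Remark~\ref{rem:sharp}, on random walks $T^{(K-1)/2}$ is exactly the best order obtainable without new constraints on $\hat y$. The constraints (S2) suffice to reduce it to $\log T$.

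These statements are asymptotic. The constants depend on the sample path, and the constant in the upper bound is at least exponential in $K$. Proposition~\ref{prop:lower} concerns exact optimality, while Proposition~\ref{prop:enum} also covers a fixed gap. We have not run experiments, and we make no claim about running times at any particular $T$.

\section{Conclusion}
\label{sec:concl}

On random walks and on noisy PWL signals, the existing formulations for continuous PWL fitting need polynomially large trees, because their relaxations leave the fitted values near an undecided breakpoint almost free. The nested variables allow these values to be controlled by a small linear block that also enforces continuity, and the tree then has logarithmic or polylogarithmic size. Proposition~\ref{prop:equiv} and Lemma~\ref{lem:window} do not depend on the loss, so the main obstacle to treating the $\ell_1$ loss is an analogue of Lemma~\ref{lem:growth}. Bounds with explicit dependence on $K$, and a computational study of the Secant formulation, also remain to be carried out.

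\appendix
\section*{Appendix}

\section{Localization: Proof of Lemma~\ref{lem:loc}}
\label{app:loc}

Pass to a subsequence along which $r^n_j\to\rho_j$ for all $j$. Call $j$ \emph{long} if $\rho_{j-1}<\rho_j$. For each long $j$, choose a compact interval $I_j\subset(\rho_{j-1},\rho_j)$ of positive length. Then $I_j\subset I^n_j$ for large $n$.

The polynomials $F_{T_n}(\cdot\,;I_j)$ converge to a polynomial whose quadratic part is positive definite. By (i), the lines $p^n_j$ are therefore bounded, and we may assume that they converge to lines $p^*_j$. Condition (i) gives
\[
\sum_{j\text{ long}}F_\infty(p^*_j;I_j)\le\OPT_\infty
\]
for every choice of the intervals $I_j$. Hence the function $f$ that equals $p^*_j$ on $(\rho_{j-1},\rho_j)$, for each long $j$, has $F_\infty(f)\le\OPT_\infty$.

If $j$ and $j+1$ are both long, then (ii) shows that $f$ has no jump at $\rho_j$. So each jump of $f$ accounts for at least one index that is not long. The number of pieces plus the number of jumps is thus at most $K$.

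We next rule out jumps. That jumps are suboptimal for continuous targets is a known phenomenon; see \citet{dereich}. Suppose $f$ has a jump of size $\Delta\ne0$ at a point $\rho$, and let $\mu$ be the mean of its one-sided limits there. Replace $f$ on $[\rho-w,\rho+w]$ by the line through its values at the two endpoints. The squared error on this interval changes from
\[
2w\bigl((Y(\rho)-\mu)^2+\Delta^2/4\bigr)+o(w)\quad\text{to}\quad 2w\bigl((Y(\rho)-\mu)^2+\Delta^2/12\bigr)+o(w).
\]
For small $w$ this is a strict decrease. The operation removes one jump and adds one piece. Repeating it gives a member of $\F_K$ with loss less than $\OPT_\infty$, which is impossible. Hence $f$ is continuous, and it is a best fit.

Finally, suppose $f\in\F_{K-1}$. Then $f+s(x-r)_+\in\F_K$ for all $s\in\R$ and $r\in[0,1]$. Optimality gives $\int(Y-f)(x)\,(x-r)_+\,dx=0$ for all $r$. Differentiating twice in $r$ gives $Y=f$, contrary to $Y\notin\F_{K-1}$. So all $K$ indices are long, and consecutive slopes are distinct. \qed

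\section{Quadratic Growth: Proof of Lemma~\ref{lem:growth}}
\label{app:growth}

We allow $T=\infty$. In that case $\omega=1/T=0$, averages over the points $x_t$ become integrals, and the terms containing $\varepsilon$ are absent. Write $\langle\phi,\chi\rangle_T=\frac1T\sum_t\phi(x_t)\chi(x_t)$.

\paragraph{A second-order expansion.}
Fix a best fit $\theta^*$ and any $\lambda>0$. We claim that there are a closed ball $B$ about $\theta^*$ and a constant $C$ such that, for large $T\le\infty$ and all $\theta,\theta'\in B$,
\begin{equation}\label{eq:exp}
\bigl|F_T(\theta)-F_T(\theta')-\Lambda_{T,\theta'}(u)-Q(u)\bigr|\le\lambda d^2+C\omega d,
\end{equation}
where $u=\theta-\theta'$, $d=|u|$, and $\Lambda_{T,\theta'}$ is linear. Below, $o(1)$ denotes a quantity that tends to $0$ with the radius of $B$, uniformly in $T$, $\theta$, and $\theta'$.

Let $r_j=r_j(\theta)$ and $r'_j=r_j(\theta')$. Let $\bar u$ be the function that equals $u_j$ on $(r'_{j-1},r'_j]$. For a small ball, the intervals between $r_j$ and $r'_j$ are pairwise disjoint, and
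\[
f_\theta-f_{\theta'}=\bar u+V,\qquad V=\sum_{j<K}V_j.
\]
Here $V_j(x)=(m_{j+1}-m_j)|x-r_j|$ on the half-open interval between $r_j$ and $r'_j$, and $V_j=0$ elsewhere. Define $\Lambda_{T,\theta'}(u)=-2\langle Y-f_{\theta'}+\sigma\varepsilon,\bar u\rangle_T$, which is linear in $u$. Expanding the square gives
\begin{equation}\label{eq:three}
F_T(\theta)-F_T(\theta')-\Lambda_{T,\theta'}(u)=\langle\bar u+V,\bar u+V\rangle_T-2\langle Y-f_{\theta'},V\rangle_T-2\sigma\langle\varepsilon,V\rangle_T .
\end{equation}

Since $r_j(\cdot)$ is continuously differentiable,
\[
r_j-r'_j=-\frac{u_{j+1}(\rho_j)-u_j(\rho_j)}{\alpha_j}+o(1)\,d .
\]
The average of a function over the points $x_t$ differs from its integral by at most its total variation divided by $T$. The function $V_j$ has constant sign, and its supremum norm and total variation are $O(d)$. Therefore
\[
\langle1,V_j\rangle_T=\frac{(u_{j+1}(\rho_j)-u_j(\rho_j))^2}{2\alpha_j}+o(1)\,d^2+O(d/T),\qquad \langle1,|V_j|\rangle_T=O(d^2+d/T).
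\]

We now estimate the three terms on the right of \eqref{eq:three}. Since $|\bar u|+|V|=O(d)$ and $\bar u^2$ has total variation $O(d^2)$, the first term is
\[
\sum_j\int_{\rho_{j-1}}^{\rho_j}u_j^2\,dx+o(1)\,d^2+O(d/T).
\]
On the support of $V_j$ we have $Y-f_{\theta'}=e_j+o(1)$. So the second term is
\[
-\sum_j\frac{e_j}{\alpha_j}\bigl(u_{j+1}(\rho_j)-u_j(\rho_j)\bigr)^2+o(1)\,d^2+O(d/T).
\]
The third term is present only if $\sigma>0$. Each $V_j$ is supported on $O(dT+1)$ consecutive indices and is monotone there. Summation by parts and (N1) bound this term in absolute value by
\[
\frac{Cd}T\sqrt{(dT+1)\log T}\le Cd\bigl(\sqrt{d\omega}+\omega\bigr)\le\frac\lambda2d^2+C\omega d .
\]
Taking $B$ small enough proves \eqref{eq:exp}.

\paragraph{Part (a).}
Take $T=\infty$ and $\theta'=\theta^*$ in \eqref{eq:exp}. Since $\theta^*$ is a minimizer, $\Lambda_{\infty,\theta^*}=0$. This says that $Y-f^*$ is orthogonal to all lines on each piece, which is the least-squares property. It then follows that $Q(u)\ge-\lambda|u|^2$ for every $\lambda>0$, so $Q$ is positive semidefinite.

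\paragraph{Part (b).}
Choose $\lambda$ with $Q(u)\ge3\lambda|u|^2$, and take the corresponding ball $B$. By \eqref{eq:exp}, $F_\infty(\theta)\ge\OPT_\infty+2\lambda|\theta-\theta^*|^2$ on $B$. So the best fits are isolated. They form a compact set, and hence there are finitely many.

The convergence of coefficients gives $\Lambda_{T,\theta^*}\to\Lambda_{\infty,\theta^*}=0$. Put $d_T=|\theta_T-\theta^*|$. By \eqref{eq:exp},
\[
0\ge F_T(\theta_T)-F_T(\theta^*)\ge2\lambda d_T^2-\bigl(\|\Lambda_{T,\theta^*}\|+C\omega\bigr)d_T .
\]
Hence $\theta_T\to\theta^*$ and $F_T(\theta_T)\to\OPT_\infty$.

For large $T$, the point $\theta_T+u$ lies in $B$ whenever $|u|=\omega$. For these $u$, minimality of $\theta_T$ and \eqref{eq:exp} give $\Lambda_{T,\theta_T}(u)\ge-C\omega^2$. Thus $\|\Lambda_{T,\theta_T}\|\le C\omega$. Applying \eqref{eq:exp} with $\theta'=\theta_T$ and $d=|\theta-\theta_T|$ now yields
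\[
2\lambda d^2-C\omega d\le F_T(\theta)-F_T(\theta_T)\le Cd^2+C\omega d ,
\]
which implies \eqref{eq:growth}.

It remains to identify $\OPT_T$. Suppose that, along a sequence $T_n\to\infty$, some $f_n\in\F_K$ has smaller loss than each of the finitely many points $\theta_{T_n}$. Write $f_n$ with exactly $K$ pieces, splitting a piece if necessary. Lemma~\ref{lem:loc} applies with $h_n=0$. Along a subsequence, $f_n$ eventually equals $f_\theta$ for some $\theta$ in one of the balls. This contradicts the minimality of $\theta_{T_n}$ in that ball. Hence, for large $T$, $\OPT_T$ is the least of the values $F_T(\theta_T)$, and $\OPT_T\to\OPT_\infty$. \qed

\end{document}
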